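# $N$, $N^{3/2}$ or $N^2$: Nearly Tight Bounds on the Inner Products Needed for One-Round Byzantine-Resistant Selection in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secure aggregation scheme `ByzSecAgg` opens all pairwise distances between $N$ secret-shared updates to decide which users to average. For the price of one distance, its shares can open the inner product of any two integer combinations of the updates. We determine, up to logarithmic factors, how many such inner products must be opened in one round to reach squared error $\tilde O(1/N)$. Honest updates are i.i.d. in the unit ball with covariance at most $I/d$, and a fixed fraction of the users, at most $1/4$, is Byzantine.

For $d\ge N^2$ there are three answers. If Byzantine updates may be arbitrarily long, the answer is $N^2$. If they lie in the unit ball, it is $N^{3/2}$. If they are also independent of the honest updates, it is $N$. In this last case the answer is $N+N^3/d$ for every $d\ge 2N$. For $d\ge N^2$, rules that open only pairwise distances need nearly $N^2$ of them in all three cases, even adaptively.

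## I. Introduction

In federated learning, a server trains a model by averaging updates computed by many users. Secure aggregation [1] hides the individual updates, while robust aggregation limits the damage done by Byzantine users. To do both, a scheme must decide which updates to reject while disclosing little about them.

`BREA` [2] secret-shares the updates and opens their pairwise distances, on which the server runs multi-Krum [3]. `ByzSecAgg`, of Jahani-Nezhad, Maddah-Ali and Caire [4], makes the sharing much cheaper through ramp sharing and short commitments. It still opens $N(N-1)/2$ distances, which cost the server $\Theta(N^3)$ symbols when a constant fraction of the users is Byzantine.

Later schemes [5], [6] use one score per user, but rely on a trusted dataset at the server. Other work runs robust rules on random projections of the updates [7], [8]. In robust statistics, spectral filtering attains nearly optimal error from all pairwise distances [9], and its fast versions make many adaptive passes over the data [10].

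In this paper, we keep the sharing and the single selection round of `ByzSecAgg`, and ask how few values need to be opened. Under the assumptions of Section II, we obtain the following.

- `ProbeSel` opens inner products with a few random signed sums of updates. It applies when Byzantine updates are norm-bounded and independent of the honest ones.
- `ConflictSel` applies when norm-bounded Byzantine updates may depend on the honest ones, provided that $d\ge N^2$.
- Both are optimal among one-round inner-product rules, up to logarithmic factors. Without a norm bound, the quadratic count of `ByzSecAgg` is optimal in the same sense when $d\ge N^2$.

For $d\ge N^2$, validating norms therefore saves a factor of about $\sqrt N$. Hiding the honest updates from the attacker saves another.

**Table I.** Values needed for squared error $\tilde O(1/N)$, up to logarithmic factors. The last three rows assume $d\ge N^2$.

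| Byzantine updates | Values opened | Number |
|---|---|---|
| Bounded, independent of honest updates | Inner products, one round | $N+N^3/d$ |
| Bounded, chosen after seeing honest updates | Inner products, one round | $N^{3/2}$ |
| Unbounded | Inner products, one round | $N^2$ |
| Any of the above | Pairwise distances, adaptive | $N^2$ |

The converse in the first row adapts an argument of Price and Xun for mergeable summaries in principal component analysis [11]. The last row is in the spirit of kernel query lower bounds [12].

The two middle rows need a different argument. Known bounds for matrix sensing add noise to every entry [13], whereas an attacker cannot alter the inner product of two honest updates. We show that noise on a random set of rows suffices, using the submodularity of the entropy of sums [14]. A separation between the two kinds of attacker was known for the sample complexity of mean testing [15].

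The schemes use filtering [9], [10], randomized range finding [16], precision sampling [17] and CountSketch [18].

**Notation.** We write $[n]=\{1,\dots,n\}$, use $\|\cdot\|$ for Euclidean and operator norms, and put $\|v\|_M^2=v^\top Mv$. Entropies are in nats. Constants $c,C$, and those hidden in $\lesssim$, depend only on the Byzantine fraction. "W.h.p." means with probability $1-O(1/N)$.

## II. Problem Formulation

There are $N$ users who have completed the sharing, and user $i$ holds $w_i\in\mathbb R^L$. Honest updates are i.i.d. from an unknown distribution with mean $g$, and satisfy
$$\|w_i\|\le1,\qquad \operatorname{Cov}(w_i)\preceq I/d .$$
The known integer $d$ is an effective dimension. It is of order $L$ when the updates are dominated by isotropic noise.

We put $\ell=\ln L$, and assume throughout that $2N\le d\le L/2$ and $N\ge C\ell$ for a large constant $C$. For every user, let $\xi_i=w_i-g$.

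### A. Threat Model

Fix $\alpha\in(0,1/4]$. At most $A=\lfloor\alpha N\rfloor$ users, chosen in advance, are Byzantine. The others form the honest set $\mathcal H$. The attacker knows the honest distribution and the server's rule. The server draws its coins after all updates are fixed.

The attacker is *bounded* if its vectors lie in the unit ball. It is *blind* if they are independent of the honest updates, and *informed* if they may depend on them.

### B. Security Model

A *query* opens the exact value of
$$\Big\langle\sum_i c_iw_i,\ \sum_i c_i'w_i\Big\rangle,\qquad c_i,c_i'\in\mathbb Z,\quad |c_i|,|c'_i|\le N^2 .$$
A squared pairwise distance is one query. A *one-round rule* chooses at most $Q$ queries from its coins alone. From the answers and its coins, it computes weights $a_i\ge0$ with $\sum_i a_i=1$. The aggregate is $\sum_i a_iw_i$. Multi-Krum is such a rule.

### C. The Goals

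**Definition 1.** A rule is *$\lambda$-accurate* if, for every admissible distribution and attacker,
$$\Pr\Big[\big\|\textstyle\sum_i a_iw_i-g\big\|^2\le\lambda/N\Big]\ge 0.9 .$$

Even the average of $N$ honest updates can have squared error of order $1/N$. We seek the smallest $Q$ for which $\lambda$ can be logarithmic.

## III. Preliminaries

### A. Concentration

**Lemma 1.** Let $Y_j$ be independent positive semidefinite $n\times n$ matrices, and let $M=\sum_j\mathbb EY_j$. Each of the following holds with probability at least $1-ne^{-u}$.

(a) If $Y_j\preceq\rho I$ for all $j$, then $\|\sum_jY_j\|\le2\|M\|+\rho u$.

(b) If $\mathbb EY_j^2\preceq\rho\,\mathbb EY_j$ for all $j$, then $\sum_jY_j\succeq M/2-\rho uI$.

*Proof.* For independent symmetric $X_j$ and fixed symmetric $X_0$, Tropp's inequality [19] states that
$$\mathbb E\operatorname{tr}e^{X_0+\sum_j X_j}\le\operatorname{tr}e^{X_0+\sum_j\log\mathbb Ee^{X_j}} .$$
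For (a), take $X_j=Y_j/\rho$ and $X_0=-2M/\rho$, and use $e^y\le1+2y$ on $[0,1]$. For (b), take $X_j=-Y_j/\rho$ and $X_0=M/(2\rho)$, and use $e^{-y}\le1-y+y^2/2$ for $y\ge0$. In both cases the right side is at most $n$, and Markov's inequality finishes the proof. ∎

We also use two standard bounds.

- By McDiarmid's inequality, a sum of at most $N$ independent centered vectors of norm at most $2$ has norm $O(\sqrt{N\ell})$ with probability at least $1-L^{-3}$.
- Let a symmetric $N\times N$ matrix with zero diagonal have independent centered entries above the diagonal, bounded by $3$ and of variance at most $3\pi$. If $\pi N\ge\ln N$, its norm is $O(\sqrt{\pi N\ln N})$ w.h.p., by the matrix Bernstein inequality [19].

Lemma 1(a) gives, w.h.p.,
$$\Big\|\sum_{i\in\mathcal H}\xi_i\xi_i^\top\Big\|\lesssim\ell. \tag{1}$$

For $h\in[0,1]^N$, let $\bar w_h$ be the $h$-weighted mean, and let
$$C(h)=\sum_ih_i(w_i-\bar w_h)(w_i-\bar w_h)^\top .$$
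Suppose that the restriction $h'$ of $h$ to $\mathcal H$ has total weight at least $N/10$. Cauchy–Schwarz gives $\|\bar w_{h'}-\bar w_h\|^2\le 10\|C(h)\|/N$. Applying it also to (1), we get
$$\|\bar w_{h'}-g\|^2\lesssim\frac{\ell}{N},\qquad \|\bar w_h-g\|^2\lesssim\frac{\ell+\|C(h)\|}{N}. \tag{2}$$

### B. The Spectral Filter

Given points $(y_i)_{i\in J}$ and a threshold $\theta$, the filter [9], [10] starts from $h_i=1$. While the weighted scatter matrix of the points has norm above $\theta$, it takes a top unit eigenvector $v$ and updates
$$\tau_i=\langle y_i-\bar y_h,v\rangle^2,\qquad h_i\leftarrow h_i\Big(1-\tau_i\big/\max_{j:h_j>0}\tau_j\Big).$$
Each step sets a weight to zero, so there are at most $|J|$ steps.

**Lemma 2.** Suppose that $\mathcal R\subseteq J$ satisfies $|J\setminus\mathcal R|\le|\mathcal R|/2$, and that $\|\sum_{i\in\mathcal R}(y_i-y)(y_i-y)^\top\|\le\theta/4$ for some $y$. Then the filter leaves weight at least $|\mathcal R|/2$ on $\mathcal R$.

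*Proof.* Let $W_1,W_2$ be the current weights of $\mathcal R$ and $J\setminus\mathcal R$. We show that $W_1-W_2$ never decreases. If this has held so far, then $W_1\ge2W_2$.

Let $\sigma_1,\sigma_2$ be the sums of $h_i\tau_i$ over the two sets. Let $m_1,m_2$ be the weighted means of $\langle y_i-\bar y_h,v\rangle$ over them. Since $W_1m_1=-W_2m_2$ and $\sigma_2\ge W_2m_2^2$,
$$\sigma_1\le\theta/4+W_1m_1^2\le\theta/4+\sigma_2/2 .$$
If $\sigma_1>\sigma_2$, this gives $\sigma_1+\sigma_2<\theta$, and the filter would have stopped. Hence each step removes at least as much weight outside $\mathcal R$ as inside. ∎

### C. Information and Hellinger Distance

Write $\operatorname{Hel}^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$.

**Lemma 3.** Let $Y$ have law $P_x$ given $X=x$.

(a) If $X'$ is an independent copy of $X$, then $\mathbb E\operatorname{Hel}^2(P_X,P_{X'})\le4I(X;Y)$.

(b) If $X$ is Bernoulli$(\pi)$ with $\pi\le1/2$, then $I(X;Y)\lesssim\pi\ln(1/\pi)\operatorname{Hel}^2(P_0,P_1)$.

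*Proof.* For (a), use the triangle inequality through the law of $Y$, and bound $\operatorname{Hel}^2$ by relative entropy.

For (b), write $I(X;Y)=\sum_yP_0(y)f(P_1(y)/P_0(y))$, where $f(t)=\pi t\ln t-\mu\ln\mu$ and $\mu=1+\pi(t-1)$. Terms with $P_0(y)=0$ are read as limits. For $t\le4$, the bound $\mu\ln\mu\ge\mu-1$ gives
$$f(t)\le\pi(t-1)^2\le9\pi(\sqrt t-1)^2 .$$
For $t>4$, we have $\mu\ge\max(1,\pi t)$, and so
$$f(t)\le\pi t\ln(1/\pi)\le4\pi\ln(1/\pi)(\sqrt t-1)^2 . \qquad ∎$$

## IV. The Proposed Schemes

Both schemes replace the distance computation and outlier detection of `ByzSecAgg`. Both run in polynomial time and output a set of users to be averaged. If a step cannot be carried out, or the set is empty, all users are selected. The constants $C_1,C_2,C_3$ are sufficiently large.

### A. `ProbeSel`

1. **Forming the Probes:** Fair coins split the users into $I_0$ and $I_1$. Let $X$ have rows $w_j^\top$, $j\in I_0$. Put $k=\lceil N^2/d+C_1\ell\rceil$, and draw an $|I_0|\times k$ matrix $\Omega$ of independent signs. The probes are the columns of $U=X^\top\Omega$. Let $\Pi$ be the orthogonal projection onto their span.

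2. **Opening Inner Products:** The server obtains $U^\top U$ and $f_i=U^\top w_i$ for $i\in I_1$. These determine the points $\Pi w_i$ up to isometry.

3. **Pruning:** Put $t^2=100\|U\|_F^2/d$. The server finds $i_0\in I_1$ such that more than half of the $f_i$ lie within $2t$ of $f_{i_0}$. It keeps $J=\{i\in I_1:\|f_i-f_{i_0}\|\le4t\}$.

4. **Filtering:** It runs the filter on $(\Pi w_i)_{i\in J}$ with $\theta=C_2\ell N/d$, obtaining weights $h$.

5. **Selection:** It selects each $i\in J$ independently with probability $h_i$.

### B. `ConflictSel`

Put $\tau=C_3\sqrt\ell$. The server runs $\Theta(\ln N)$ independent trials in parallel, each as follows.

1. **Choosing Pivots and Scales:** Choose two distinct random users $o,o'$. For the remaining users, define
$$\Gamma_{ij}=\langle w_i-w_o,\ w_j-w_{o'}\rangle .$$
For each ordered pair $i\ne j$, draw an independent integer $m_{ij}\ge1$ with $\Pr[m_{ij}\ge n]=1/n$.

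2. **Opening Sampled Entries:** Query $\Gamma_{ij}$ whenever $m_{ij}>\sqrt N$. Abandon the trial if there are more than $2N^{3/2}$ such pairs.

3. **Sketching the Other Entries:** Let $v_i$ be the vector of the values $m_{ij}\Gamma_{ij}$ with $m_{ij}\le\sqrt N$. Hash its coordinates independently into $\lceil\sqrt N\rceil$ buckets, attach independent signs, and query each signed bucket sum. Each sum is a single query.

   Estimate a coordinate by its sign times its bucket sum, and estimate $\|v_i\|^2$ by the sum of the squared bucket sums. Take medians over $\Theta(\ln N)$ repetitions.

4. **Removing Conflicts:** Discard the pivots and every $i$ whose estimate of $\|v_i\|^2$ exceeds $\tau^2\sqrt N/8$. Two remaining users *conflict* if the estimate of $m_{ij}\Gamma_{ij}$ exceeds $2\tau$ in absolute value, in either order. Remove a maximal matching of conflicts, and call the remaining set $J$.

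The server outputs the first $J$ with $|J|\ge0.4N$.

**Remark 1.** An informed attacker can correlate its vectors with every honest update. This disturbs the honest responses to the probes of `ProbeSel`. The second scheme instead looks for suspicious pairs, and gives up one honest user for each Byzantine user it removes.

## V. Analysis of the Proposed Schemes

### A. Main Results

The assumptions of Section II are in force, and $1\le\lambda\le N^{1/4}$.

**Theorem 1.** Against blind bounded attackers, `ProbeSel` is $O(\ell)$-accurate with $O(N\ell+N^3/d)$ queries. Every $\lambda$-accurate one-round rule has
$$Q\gtrsim\frac{N+N^3/d}{\lambda^3\ell}.$$

**Theorem 2.** Let $d\ge N^2$. Against informed bounded attackers, `ConflictSel` is $O(\ell)$-accurate with $O(N^{3/2}\ln^2N)$ queries. Every $\lambda$-accurate one-round rule has
$$Q\gtrsim\frac{N^{3/2}}{\lambda^2\ln^3N}.$$

**Theorem 3.** Let $d\ge N^2$. A $\lambda$-accurate rule needs $Q\gtrsim N^2/(\lambda^3\ln^3N)$ in each of the following cases.

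(a) The rule has one round, and the attacker is blind but unbounded.

(b) The rule queries only pairwise distances, possibly adaptively, and the attacker is blind and bounded.

**Remark 2.** Theorem 3 is matched by the known filter, which needs only the pairwise distances. Apply Lemma 2 to the updates with $\mathcal R=\mathcal H$ and $\theta=C\ell$. By (1) and (2), this is $O(\ell)$-accurate even against informed unbounded attackers.

**Remark 3.** Both schemes fail with probability $O(1/N)$. Since all updates are bounded, their mean squared error is also $O(\ell/N)$.

### B. Correctness of `ProbeSel`

The scheme makes at most $Nk+k^2=O(N\ell+N^3/d)$ queries. The main task is to show that filtering the $k$-dimensional projections controls the scatter in every direction.

**1) Honest users survive.** Condition on the split, on $\Omega$, on the Byzantine vectors and on the updates in $I_0$. Because the attacker is blind, the honest updates in $I_1$ are still i.i.d. from the original law. Thus
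$$\mathbb E\|U^\top\xi_i\|^2\le t^2/100,\qquad \mathbb E\|\Pi\xi_i\|^2\le k/d .$$
Let $\mathcal R$ consist of the honest $i\in I_1$ with $\|U^\top\xi_i\|\le t$ and $\|\Pi\xi_i\|^2\le100k/d$. Each honest user in $I_1$ qualifies with probability at least $0.98$. So w.h.p. $|\mathcal R|\ge0.35N$ and $|I_1|\le0.51N$.

Every member of $\mathcal R$ is a valid choice of $i_0$. Every valid $f_{i_0}$ is within $2t$ of some $f_i$ with $i\in\mathcal R$. Hence $\mathcal R\subseteq J$, and $\|U^\top\xi_i\|\le7t$ for all $i\in J$.

By Lemma 1(a), w.h.p.
$$\Big\|\sum_{i\in\mathcal R}\Pi\xi_i\xi_i^\top\Pi\Big\|\le 2N/d+O(\ell k/d)\le\theta/4 .$$
By Lemma 2, the weights $h$ put at least $0.17N$ on $\mathcal R$. The stopping rule gives
$$\|u\|_{C(h)}\le\sqrt\theta\,\|u\|\qquad\text{for all }u\in\operatorname{span}U. \tag{3}$$

**2) The sample dominates the scatter.** Now fix all updates, and apply Lemma 1(b) to $\mathbf 1[j\in I_0]w_jw_j^\top$ with $\rho=1$. W.h.p.,
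$$C(h)\preceq\sum_{j=1}^Nw_jw_j^\top\preceq4X^\top X+\kappa I,\qquad\kappa=O(\ell). \tag{4}$$

**3) The probes approximate the sample.** Fix the split as well, so that only $\Omega$ is random. By McDiarmid's inequality, $\|U\|_F^2\lesssim kN\ell$ w.h.p.

A sign vector $\omega$ satisfies $\mathbb E\langle\omega,y\rangle^4\le3\|y\|^4$. So the scalar case of Lemma 1(b) gives, w.h.p. for all $i$,
$$\|U^\top\xi_i\|^2=\|\Omega^\top X\xi_i\|^2\ge(k/4)\|X\xi_i\|^2 .$$
Consequently $J$ is contained in
$$J^*=\{i\in I_1:\|X\xi_i\|^2\le C\ell N/d\},$$
a set that does not depend on $\Omega$. Define
$$M=\sum_{i\in J^*}\xi_i\xi_i^\top+\theta I,\qquad S=XMX^\top .$$
Then $M\succeq C(h)+\theta I$ and $\operatorname{tr}S\lesssim\ell N^2/d$.

For each column $\omega$ of $\Omega$, the matrix $Y=S^{1/2}\omega\omega^\top S^{1/2}$ has mean $S$. The fourth-moment bound and Cauchy–Schwarz give $\mathbb EY^2\preceq3(\operatorname{tr}S)S$. By Lemma 1(b), w.h.p.
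$$S^{1/2}\Omega\Omega^\top S^{1/2}\succeq(k/2)S-O(\ell\operatorname{tr}S)I .$$
Since $k\ge N^2/d$, every $y$ orthogonal to the columns of $S^{1/2}\Omega$ satisfies $\|S^{1/2}y\|\le\varepsilon\|y\|$, where $\varepsilon=O(\ell)$.

For any $\beta$, let $y$ be the component of $S^{1/2}\beta$ orthogonal to those columns. Then $\|y\|^2=\langle y,S^{1/2}\beta\rangle\le\varepsilon\|y\|\|\beta\|$. In other words, there is $u\in\operatorname{span}U$ with
$$\|X^\top\beta-u\|_M\le\varepsilon\|\beta\|. \tag{5}$$

**4) The full scatter is small.** Let $\mu=\|C(h)\|$, with unit eigenvector $v$, and suppose that $\mu\ge4\kappa$. By (4), $\mu vv^\top\preceq EE^\top$ for the matrix $E=[\,2X^\top\ \ \sqrt\kappa I\,]$. Hence $\sqrt\mu\,v$ lies in the image of the unit ball under $E$:
$$\sqrt\mu\,v=2X^\top\beta+\sqrt\kappa\,e,\qquad\|\beta\|,\|e\|\le1 .$$
The vector $z=X^\top\beta$ satisfies $\langle v,z\rangle\ge\sqrt\mu/4$ and $\|z\|\le\sqrt\mu$. Take $u$ from (5), so that $\|z-u\|_{C(h)}\le\varepsilon$ and $\sqrt\theta\|z-u\|\le\varepsilon$. By (3),
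$$\mu/4\le\|z\|_{C(h)}\le\sqrt\theta\|u\|+\varepsilon\le\sqrt{\theta\mu}+2\varepsilon .$$
In all cases, therefore, $\mu\lesssim\kappa+\theta+\varepsilon\lesssim\ell$. By (2), $\|\bar w_h-g\|^2\lesssim\ell/N$.

Finally, w.h.p. Step 5 selects $\Omega(N)$ users, and the sum of their $\xi_i$ is within $O(\sqrt{N\ell})$ of $\sum_ih_i\xi_i$. Their average has squared error $O(\ell/N)$. ∎

### C. Correctness of `ConflictSel`

Each trial makes $O(N^{3/2}\ln N)$ queries. We use $|\Gamma_{ij}|\le4$, and
$$\frac1{2y}\le\Pr[m_{ij}>y]\le\frac1y\qquad(y\ge1).$$

**1) Accuracy of the sketches.** In one repetition, both estimates are unbiased. A coordinate estimate has variance at most $\|v_i\|^2/\sqrt N$, and the estimate of $\|v_i\|^2$ has variance at most $2\|v_i\|^4/\sqrt N$.

By Chebyshev's inequality and the medians, w.h.p. all squared norms are estimated within a factor of $2$, and all coordinates within $2\|v_i\|/N^{1/4}$. Every retained row is then estimated with entrywise error at most $\tau$. Every row with $\|v_i\|^2\le\tau^2\sqrt N/16$ is retained.

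**2) Any output is accurate.** The set $J$ contains no conflict, so $m_{ij}|\Gamma_{ij}|\le3\tau$ for all distinct $i,j\in J$. For a fixed set $J$, this has probability at most
$$\exp\Big(-\frac{1}{6\tau}\sum_{i\ne j\in J}|\Gamma_{ij}|\Big).$$
A union bound over the $2^N$ sets shows that w.h.p., in every trial, $\sum_{i,j\in J}|\Gamma_{ij}|\lesssim\tau N$.

If $|J|\ge0.4N$, then $J'=J\cap\mathcal H$ has at least $0.15N$ members. The vector $z=\mathbf 1_J/|J|-\mathbf 1_{J'}/|J'|$ has entries $O(1/N)$ and sum zero, so the pivots cancel:
$$\Big\|\sum_iz_iw_i\Big\|^2=\sum_{i,j}z_iz_j\Gamma_{ij}\lesssim\tau/N .$$
With the first bound in (2), the average over $J$ has squared error $O(\ell/N)$.

**3) Some trial produces an output.** Distinct honest users satisfy $\mathbb E\langle\xi_i,\xi_j\rangle^2\le1/d$. The sum $\sum_{i\ne j\in\mathcal H}|\langle\xi_i,\xi_j\rangle|$ therefore has mean at most $N$. Its variance is $O(N^3/d)=O(N)$, because disjoint pairs are independent. So it is at most $2N$ w.h.p. Fix updates for which this bound and (1) hold.

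Both pivots are honest with probability at least $1/2$. Condition on this event, and average over the pivots. Expanding $\Gamma_{ij}=\langle\xi_i-\xi_o,\xi_j-\xi_{o'}\rangle$ gives the first bound below. Applying (1) to the vectors $w_j-w_{o'}$, which have norm at most $2$, gives the second:
$$\mathbb E\sum_{i\ne j\in\mathcal H}|\Gamma_{ij}|\lesssim N,\qquad \mathbb E\sum_{i\in\mathcal H}\sum_j\Gamma_{ij}^2\lesssim N\ell .$$

A conflict requires $m_{ij}|\Gamma_{ij}|>\tau$, and the expected number of honest pairs with this property is $O(N/\tau)$. Also $\mathbb E[m_{ij}^2\mathbf 1(m_{ij}\le\sqrt N)]\le\sqrt N$. So the expected number of honest rows with $\|v_i\|^2>\tau^2\sqrt N/16$ is $O(N\ell/\tau^2)$.

For large $C_3$, with constant probability both numbers are at most $0.02N$ and the trial is not abandoned. Each Byzantine user accounts for at most two removals, so
$$|J|\ge N-2-2A-0.06N\ge0.4N .$$
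One of the $\Theta(\ln N)$ trials succeeds w.h.p. ∎

### D. The Converse in Theorem 1

In all converses, $p=\alpha/5$, and $s\in\{0,1\}^N$ has independent Bernoulli$(p)$ entries marking users that the server must avoid. The server's coins are independent of the instance, and all information quantities are conditioned on them.

**Lemma 4.** Let the weights $a$ be a function of $V$. Suppose that, with probability at least $1/2$,
$$\|a\|^2\le4\lambda/N\quad\text{and}\quad\langle a,s\rangle\le p/2 .$$
Then $I(s;V)\gtrsim N/\lambda$.

*Proof.* For fixed $a$ and $u>0$, we have $\mathbb Ee^{-u\langle a,s\rangle}\le\exp(-up+u^2p\|a\|^2/2)$. Hence
$$\Pr[\langle a,s\rangle\le p/2]\le e^{-p/(8\|a\|^2)} .$$
If $s$ and $V$ were independent, the stated event would have probability at most $e^{-pN/(32\lambda)}$. Data processing gives $I(s;V)\ge pN/(64\lambda)-\ln2$. ∎

Following [11], we hide several copies of $s$ among columns with the same distribution. Put $m=\lceil8\lambda d/(p^2N)\rceil\le d$ and $n=\lfloor d/m\rfloor$. The updates have two blocks.

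- The first block has $m$ groups of $n$ coordinates. In each group, one uniformly random secret coordinate holds $s_i$. The others hold independent Bernoulli$(p)$ bits. The block is scaled by $1/\sqrt{2d}$.
- The second block is an independent uniformly random standard basis vector of $\mathbb R^d$, scaled by $1/\sqrt2$.

The users with $s_i=1$ are Byzantine, and w.h.p. there are at most $A$ of them. Given $s$ and the secret coordinates, the honest distribution is admissible and the attacker is blind and bounded.

The honest mean vanishes on the secret coordinates. The second block contributes at least $(\|a\|^2-1/d)/2\ge\|a\|^2/4$ to the squared error. Thus
$$\Big\|\sum_ia_iw_i-g\Big\|^2\ge\frac m{2d}\langle a,s\rangle^2+\frac{\|a\|^2}4 .$$
Lemma 4 applies, with $V$ consisting of the answers and the second block.

Given the second block, the answers are equivalent to $\sum_{r=1}^mY_r$, where $Y_r\in\mathbb Z^Q$ depends only on group $r$. Each $Y_r$, and their sum, has entropy at most $B=O(Q\ell)$. In particular, $I(s;V)\le B$.

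Given the position of its secret coordinate, a group consists of $n$ i.i.d. columns $z_1,\dots,z_n$, one of which is $s$. The position is independent of $s$, so
$$I(s;Y_r)\le\frac1n\sum_{j=1}^nI(z_j;Y_r)\le\frac Bn .$$
The $Y_r$ are independent given $s$. Hence $I(s;V)\le mB/n\lesssim B\lambda^2d/N^2$. Comparing both upper bounds with Lemma 4 proves the converse. ∎

### E. The Converses in Theorems 2 and 3

The attacker now devotes some users to *jamming*, by giving them random inner products with everyone else. The next lemma shows that the answers then remain sensitive to few entries of the Gram matrix, whatever the queries are.

**Lemma 5.** Assign a vector $\gamma_e\in\mathbb Z^Q$ to each unordered pair $e$ of users, and let $b_e$ be independent fair bits. Suppose that $H(\sum_eb_e\gamma_e)\le B$.

Let $S_1,S_2$ be independent random sets, each containing every user independently with probability $p$. Let $\mathcal E$ be the set of pairs meeting $S_1\cup S_2$. For fixed $\mathcal E$ and a fresh fair bit $b$, define
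$$W=\sum_{e\in\mathcal E}b_e\gamma_e,\qquad\delta_e=I(b;\,W+b\gamma_e).$$
Then $\mathbb E\sum_e\delta_e\le2B/p^2$.

*Proof.* Put $F(\mathcal A)=H(\sum_{e\in\mathcal A}b_e\gamma_e)$, and write $F(\mathcal A'\mid\mathcal A)=F(\mathcal A\cup\mathcal A')-F(\mathcal A)$. For $e\notin\mathcal A$, the increment $F(e\mid\mathcal A)$ is the information about $b_e$ in the sum over $\mathcal A\cup\{e\}$. By data processing, it decreases as $\mathcal A$ grows. So $F$ is monotone and submodular [14].

Let $f$ be any monotone submodular function on an ordered set, with $f(\emptyset)=0$. If $R$ contains each element independently with probability $p$, then
$$f(\text{all})\ge\mathbb Ef(R)=p\sum_u\mathbb Ef(u\mid R\cap\{u'<u\})\ge p\sum_u\mathbb Ef(u\mid R). \tag{6}$$

Let $\mathcal E(R)$ denote the pairs meeting $R$. Fix $S_1$ and a user $v$. Apply (6) to $R\mapsto F(\{uv:u\in R\}\mid\mathcal E(S_1))$, with $R=S_2\setminus\{v\}$. All the pairs conditioned on lie in $\mathcal E$, so
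$$\mathbb E_{S_2}\sum_{u\ne v}F(uv\mid\mathcal E)\le F\big(\mathcal E(\{v\})\mid\mathcal E(S_1)\big)/p .$$
Sum over $v$, and apply (6) again to $R\mapsto F(\mathcal E(R))$, with $R=S_1$. This gives $\mathbb E\sum_eF(e\mid\mathcal E)\le B/p^2$.

For $e\notin\mathcal E$, we have $\delta_e=F(e\mid\mathcal E)$. For $e\in\mathcal E$, data processing gives $\delta_e\le F(e\mid\mathcal E\setminus\{e\})$. By submodularity, these latter terms sum to at most $F(\mathcal E)\le B$. ∎

**1) The Gram matrix.** Honest updates are uniform on $\{\pm e_1,\dots,\pm e_d\}$, so $g=0$. Since $d\ge N^2$, they are orthonormal with probability at least $1/2$.

Let $s'$ be an independent copy of $s$, and let $S_1\cup S_2$ be the jammers. The Byzantine users are the jammers and those marked by $s$ or $s'$. W.h.p. there are at most $A$ of them.

Draw independent Bernoulli$(\pi)$ bits $z_{uv}=z_{vu}$ for unordered pairs and $z'_{uv}$ for ordered pairs. For $u\ne v$, put
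$$Z_{uv}=s_us_vz_{uv}-s_us'_vz'_{uv}-s'_us_vz'_{vu}.$$
The negative terms keep the users marked by $s$ from being exposed by their row sums. Let $\Xi_{uv}=2b_{uv}-1$ on $\mathcal E$, and let $\Xi_{uv}=0$ elsewhere. Both matrices have zero diagonal.

The attacker aims for the Gram matrix with off-diagonal entries
$$G_{uv}=x\,(\Xi_{uv}+2Z_{uv}+4\pi s'_us'_v).$$
The diagonal is $1$ for non-jammers and $\Lambda$ for jammers. The parameters are as follows.

| Case | $x$ | $\pi$ | Jammers |
|---|---|---|---|
| Theorem 2 | $c/\sqrt{N\ln N}$ | $C\lambda\sqrt{(\ln N)/N}$ | $\Lambda=1$ |
| Theorem 3(a) | $c/\sqrt{\pi N\ln N}$ | $C\lambda^2(\ln N)/N$ | $\Lambda$ large |
| Theorem 3(b) | $c/\sqrt{\pi N\ln N}$ | $C\lambda^2(\ln N)/N$ | none |

We choose $c$ small, and then $C$ large enough that $x\pi p^2/4\ge\lambda/N$.

Let $\bar Z=\mathbb E[Z\mid s,s']$. Off the diagonal,
$$2\bar Z+4\pi s's'^\top=\pi\big[ss^\top+(s-2s')(s-2s')^\top\big].$$
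The diagonal correction in $G$ is $O(x\pi)=o(1)$. By matrix Bernstein, $2x\|Z-\bar Z\|\le1/8$ w.h.p. In the case of Theorem 2, also $x\|\Xi\|\le1/8$ w.h.p.

In the case of Theorem 3(a), $\Xi$ vanishes between non-jammers, so a Schur complement shows that a sufficiently large $\Lambda$ absorbs it. In every case, w.h.p.,
$$G\succeq I/2+x\pi\,ss^\top. \tag{7}$$

**2) Realizing the attack.** Suppose that the honest updates are orthonormal and that the norm bounds above hold.

In Theorem 2, $G$ is positive definite with unit diagonal. The informed attacker extends the honest updates to unit vectors with Gram matrix $G$.

In Theorem 3(b), Byzantine updates are orthogonal to honest ones. A blind attacker realizes them as unit vectors in the coordinates beyond the first $d$.

In Theorem 3(a), each jammer fills its first $d$ coordinates with independent values $\pm x$. Its inner products with the honest updates are then independent values $\pm x$, as required. The other Byzantine users put zeros there. The remaining coordinates supply the prescribed inner products among Byzantine users, which is possible for large $\Lambda$ by the same Schur complement argument. This attacker is blind.

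Conditioned on orthonormality, a $\lambda$-accurate rule fails with probability at most $0.2$. So when it is run on the unconditioned random matrix $G$, both (7) and $a^\top Ga\le\lambda/N$ hold with probability at least $0.8-o(1)$. Let $V$ consist of the answers, $s'$ and the jammer sets. Lemma 4 gives
$$I(s;V)\gtrsim N/\lambda. \tag{8}$$

**3) Distance queries.** In Theorem 3(b), given $s'$, a query to a new pair reveals only $Z_{uv}$. This takes at most four values and, given the past, is nonzero with probability at most $3\pi$. Thus $I(s;V)\lesssim Q\pi\ln N$. Together with (8), this proves Theorem 3(b).

**4) General one-round queries.** Let $\gamma_{uv}$ list the coefficients $c_uc'_v+c_vc'_u$ of the $Q$ queries. Lemma 5 applies with $B=O(Q\ln N)$. Given $s'$ and the jammer sets, the answers are equivalent to
$$W+\sum_eZ_e\gamma_e .$$
The bits $s_u$ are independent of each other and of $z,z'$, so
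$$I(s;V)\le\sum_uI(s_u;V\mid s_{-u},z,z').$$

Fix $u$. Changing $s_u$ from $0$ to $1$ shifts the answers by $R-R'$, where
$$R=\sum_{v\ne u}s_vz_{uv}\gamma_{uv},\qquad R'=\sum_{v\ne u}s'_vz'_{uv}\gamma_{uv}.$$
These two vectors are i.i.d. and independent of $\mathcal E$. Their coefficients are independent Bernoulli$(p\pi)$ bits.

Fix $\mathcal E$, and let $P_r$ be the law of $W+r$. By Lemma 3(b), translation invariance and Lemma 3(a), the term for $u$ is at most a constant times
$$\mathbb E\operatorname{Hel}^2(P_0,P_{R-R'})=\mathbb E\operatorname{Hel}^2(P_{R'},P_R)\le4I(R;W+R).$$

Write $r_v=s_vz_{uv}$. The chain rule and data processing give
$$I(R;W+R)\le\sum_{v\ne u}I(r_v;W+r_v\gamma_{uv}).$$
Lemma 3(a), applied to a fair bit, gives $\operatorname{Hel}^2(P_0,P_{\gamma_e})\le8\delta_e$. By Lemma 3(b), each summand is therefore $O(\pi\ln N\cdot\delta_{uv})$.

Summing over $u$ and averaging over $\mathcal E$, Lemma 5 yields
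$$I(s;V)\lesssim\pi\ln N\cdot\mathbb E\sum_e\delta_e\lesssim\pi Q\ln^2N .$$
With (8), we obtain $Q\gtrsim N/(\lambda\pi\ln^2N)$. Substituting the two values of $\pi$ proves the converse in Theorem 2 and Theorem 3(a). ∎

### F. Communication Loads and Comparison with `ByzSecAgg`

In [4], each quantized update is split into $K$ parts. It is shared through two polynomials $F_i,\tilde F_i$ of degree at most $K+T-1$, where $T$ is the number of colluders tolerated. The coefficient of degree $K-1$ in $\langle F_i,\tilde F_j\rangle$ is the inner product of the two updates.

By bilinearity, the same coefficient of $\langle\sum_ic_iF_i,\sum_ic'_i\tilde F_i\rangle$ answers a query, provided that the field is large enough to avoid wrap-around. Each user sends one evaluation, with the other coefficients masked as in [4]. The server decodes from $2(K+T+A)-1$ evaluations. Its total download is
$$\Big(1+\frac{2A+T}K\Big)L+\big(2(K+T+A)-1\big)Q .$$
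For $Q=N(N-1)/2$, this is the load of `ByzSecAgg`. When $d\ge N^2$, the second term falls from $\Theta(N^3)$ to $O(N^2\ell)$ with `ProbeSel`, and to $O(N^{5/2}\ln^2N)$ with `ConflictSel`.

**Remark 4.** The two restrictions on the attacker require additions to `ByzSecAgg`, whose costs are not counted above. Boundedness requires validating norms beforehand, for example as in [20]. Theorem 3(a) shows that boundedness cannot be dropped.

Blindness holds if $T\ge A$ and the commitments are perfectly hiding, as with Pedersen's blinding [21]. The attacker's view during the sharing is then independent of the honest updates.

## VI. Conclusion

We determined, up to logarithmic factors, how many inner products a one-round rule must open to select users with nearly optimal error, for i.i.d. honest updates and a fixed Byzantine fraction of at most $1/4$. When $d\ge N^2$, the number is $N^2$ for unbounded attackers, $N^{3/2}$ for informed bounded attackers, and $N$ for blind bounded attackers.

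The lower bounds concern inner-product queries followed by weighted averaging, and do not cover general multi-round protocols. The informed case with $d<N^2$ remains open.

## References

[1] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," ACM CCS, 2017.

[2] J. So, B. Güler, A. S. Avestimehr, "Byzantine-resilient secure federated learning," arXiv:2007.11115.

[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," NeurIPS, 2017.

[4] T. Jahani-Nezhad, M. A. Maddah-Ali, G. Caire, "ByzSecAgg: A Byzantine-resistant secure aggregation scheme for federated learning based on coded computing and vector commitment," arXiv:2302.09913.

[5] P. Mai, R. Yan, Y. Pang, "RFLPA: A robust federated learning framework against poisoning attacks with secure aggregation," arXiv:2405.15182.

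[6] Y. Xia, C. Hofmeister, M. Egger, R. Bitar, "Byzantine-resilient secure aggregation for federated learning without privacy compromises," arXiv:2405.08698.

[7] S. Zuo, J. Li, R. Fan, H. Hu, J. Xu, "Dimensionality reduction for robust federated learning: A theoretical analysis and convergence guarantee," arXiv:2605.28335.

[8] A. Shestakov, V. Aletov, A. Beznosikov, "On Johnson-Lindenstrauss transforms for Byzantine-robust optimization," arXiv:2610.27989.

[9] I. Diakonikolas, D. M. Kane, "Recent advances in algorithmic high-dimensional robust statistics," arXiv:1911.05911.

[10] Y. Dong, S. B. Hopkins, J. Li, "Quantum entropy scoring for fast robust mean estimation and improved outlier detection," NeurIPS, 2019.

[11] E. Price, Z. Xun, "Spectral guarantees for adversarial streaming PCA," arXiv:2408.10332.

[12] M. Fernández V, D. P. Woodruff, T. Yasuda, "Tight kernel query complexity of kernel ridge regression and kernel k-means clustering," arXiv:1905.06394.

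[13] P. Kacham, D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281.

[14] V. A. Kaimanovich, A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," Ann. Probab., 1983; M. Madiman, "On the entropy of sums," IEEE ITW, 2008.

[15] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," arXiv:2307.10273.

[16] N. Halko, P.-G. Martinsson, J. A. Tropp, "Finding structure with randomness," SIAM Review, 2011.

[17] A. Andoni, R. Krauthgamer, K. Onak, "Streaming algorithms via precision sampling," FOCS, 2011.

[18] M. Charikar, K. Chen, M. Farach-Colton, "Finding frequent items in data streams," ICALP, 2002.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

[20] H. Lycklama, L. Burkhalter, A. Viand, N. Küchler, A. Hithnawi, "RoFL: Robustness of secure federated learning," IEEE S&P, 2023.

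[21] T. P. Pedersen, "Non-interactive and information-theoretic secure verifiable secret sharing," CRYPTO, 1991.
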